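# Quantization Determines the Cost of Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic and other power regularizers are used in optimal transport to obtain smooth problems with sparse solutions. The error they introduce is known to be bounded above by a quantization error, but matching lower bounds are available only for special marginals. We prove a converse for every distribution on a complete separable metric space. Any coupling can be replaced by a mixture of two quantizers, with no increase in the regularizer and a constant factor increase in distortion. For the quadratic regularizer one quantizer suffices: a coupling with $\chi^2$-information at most $k-1$ yields $k$ centers whose $L^p$ error is larger by a factor $O(p/\log p)$, and this order is optimal. For the entropic regularizer, any positive overhead in information suffices and zero overhead is impossible. As a consequence, we determine the regularized cost of every pair of marginals, and the regularization bias whenever the Brenier potential is well conditioned, up to constants independent of the dimension and of the regularization parameter.

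## 1 Introduction

We consider optimal transport problems in which the coupling is penalized by a power of its density. Let $(M,d)$ be a complete separable metric space, fix $p\ge1$ and $\alpha>1$, and let $\mu,\nu$ be probability measures on $M$ with finite $p$-th moments. For a pair $(X,Y)$ with marginals $\mu,\nu$ and joint law $\pi$, define

$$
J(X,Y)=\int\Big(\frac{\mathrm d\pi}{\mathrm d(\mu\otimes\nu)}\Big)^{\alpha}\mathrm d(\mu\otimes\nu),
\qquad
\mathrm{OT}_\lambda(\mu,\nu)=\inf_{\pi}\big\{\mathbb E\,d(X,Y)^p+\lambda\,(J(X,Y)-1)\big\}.
\tag{1}
$$

Here $J=\infty$ if the density does not exist, and $\mathrm{OT}_0$ is the unregularized cost. For $\alpha=2$, the penalty $J-1$ is the $\chi^2$-information. Up to the choice of reference measure, this family contains quadratically regularized transport (Blondel et al., 2018; Lorenz et al., 2021) and Tsallis regularized transport (Muzellec et al., 2017). Entropic transport (Cuturi, 2013) is a rescaled limit as $\alpha\to1$. The case $\mu=\nu$ is used to build affinity matrices for clustering and manifold learning (Zass and Shashua, 2006; Zhang et al., 2023).

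To choose $\lambda$, one needs to know the bias $\mathrm{OT}_\lambda-\mathrm{OT}_0$. Eckstein and Nutz (2024) bounded it from above by quantization, and González-Sanz et al. (2026) use bounds in terms of an intrinsic dimension to tune statistical estimators. The matching lower bounds that we know of concern special marginals, mainly those with a density on $\mathbb R^n$. They are asymptotic, or have constants which depend on $n$ and on the density (Eckstein and Nutz, 2024; Garriz-Molina et al., 2024; Cardoso-Perelló et al., 2026). This leaves open whether quantization gives the true size of the bias for clustered, singular or high dimensional distributions.

In this paper, we show that it does. A *quantizer* is a measurable map $q:M\to M$ with finite range. If its cells of positive measure have masses $m_1,m_2,\dots$ under $\mu$, let

$$
D(q)=\mathbb E\,d(X,q(X))^p,\qquad N(q)=\sum_i m_i^{2-\alpha},\qquad
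Q(\beta,\lambda)=\inf_q\big\{\beta D(q)+\lambda(N(q)-1)\big\}.
$$

When $\alpha=2$, $N(q)$ counts the cells, and $Q(\beta,\lambda)=\min_k\{\beta e_k^p+\lambda(k-1)\}$, where $e_k$ is the optimal $L^p$ quantization error of $\mu$ with $k$ centers. For $p=2$, $e_k^2$ is the $k$-means cost. We prove that, for all $\mu$ and all $\lambda>0$,

$$
Q(1/C,\lambda)\le \mathrm{OT}_\lambda(\mu,\mu)\le Q(2^p,\lambda),
\qquad C=\alpha\,(26p/\sigma)^p,\quad \sigma=\min\{\alpha-1,1\}.
\tag{2}
$$

The constants in (2) multiply only the distortion. This allows us to answer a second question. Ziv and Zakai (1973) observed that any information measure satisfying the data processing inequality gives a lower bound on the distortion of a quantizer. We show that the bounds given by $J$ are tight up to a constant for every source, from a single observation and with no loss in rate.

Our main results are as follows.

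- We round any coupling to a mixture of two quantizers without increasing $J$, and to a single quantizer when $\alpha=2$. The loss in distortion has the optimal order in $\alpha$ when $p=1$, and in $p$ when $\alpha=2$.
- For Shannon information, we show that every positive additive overhead can be achieved at a constant loss in distortion, and that zero overhead cannot.
- We determine $\mathrm{OT}_\lambda(\mu,\nu)$ up to constants for all marginals. We determine the bias under a growth condition on the dual potentials, which needs no density.

The construction uses a local cost modelled on the facility location radii of Mettu and Plaxton (2003). Bădoiu et al. (2005) showed that the sum of these radii approximates the uniform facility location cost within a constant factor. The main new step is to remove all loss on the opening cost, for every $\alpha$ and $p$.

Section 2 collects properties of $J$ and defines the local cost. Section 3 constructs the quantizer, and Section 4 treats constraints on the information. Section 5 considers different marginals, Section 6 gives examples and lower bounds, and Section 7 concludes. Three proofs are completed in the appendix.

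## 2 Properties of the Regularizer

In this section, we relate couplings to quantizers and bound the objective in (1) from below, one point at a time. Throughout, $s=\alpha-1$, $B(x,\rho)$ is the closed ball, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

By Jensen's inequality, $J\ge1$, with equality only for independent variables. Also, $J$ does not increase when a Markov kernel is applied to either variable. The second part of the next lemma is the block approximation which underlies known upper bounds (see Carlier et al., 2017; Eckstein and Nutz, 2024).

**Lemma 2.1.** *Let $X$ have law $\mu$ and let $Y$ be a random point of $M$.*

*(i) If $X'$ is a conditionally independent copy of $X$ given $Y$, then $J(X,X')\le J(X,Y)$ and $\|d(X,X')\|_p\le2\|d(X,Y)\|_p$.*

*(ii) Let $q$ be a quantizer. Given $(X,Y)$, draw $X'$ from $\mu$ conditioned on the cell containing $X$. Then $X'$ has law $\mu$, it is independent of $Y$ given $q(X)$, and*
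$$J(X',Y)\le N(q),\qquad \|d(X',X)\|_p\le2D(q)^{1/p}.$$

**Proof.** In (i), $X'$ is obtained by applying a kernel to $Y$. In (ii), let $Z=q(X)$. The law of $(X',Y)$ is obtained by applying a kernel to each coordinate of $(Z,Z)$, and $J(Z,Z)=N(q)$. The distance bounds follow from the triangle inequality through $Y$ and through $Z$, respectively. ∎

In particular $N(q)\ge1$, so $Q(\beta,\lambda)$ lies between $\min\{\beta,1\}\,Q(1,\lambda)$ and $\max\{\beta,1\}\,Q(1,\lambda)$.

### 2.1 The Local Cost

Suppose that $M$ is finite and that every point has positive mass. Fix $\varepsilon>0$ and define

$$
t(x)=\min_{\rho\ge0}\ \max\bigg\{\frac{\rho^p}{\sigma},\ \ \frac{\varepsilon}{\mu(B(x,\rho))^{s}}+\frac1{\mu(B(x,\rho))}\int_{B(x,\rho)}d(x,\cdot)^p\,\mathrm d\mu\bigg\},
\qquad r(x)=(\sigma t(x))^{1/p}.
$$

The minimum is positive and is attained at one of the distances from $x$. Let $A_x$ be a ball attaining it. Then

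$$
A_x\subseteq B(x,r(x)),\qquad
\varepsilon\mu(A_x)^{1-s}+\int_{A_x}d(x,\cdot)^p\,\mathrm d\mu\le t(x)\mu(A_x).
\tag{3}
$$

In particular $\mu(A_x)\ge(\varepsilon/t(x))^{1/s}$. We view $t(x)$ as a budget per unit mass at $x$. The next lemma shows that any coupling provides this budget, with coefficient one on the regularizer.

**Lemma 2.2.** *For every $x\in M$ and every probability density $h$ with respect to $\mu$,*
$$
t(x)\le\varepsilon\int h^\alpha\,\mathrm d\mu+\frac\alpha\sigma\int d(x,\cdot)^p\,h\,\mathrm d\mu .
$$

**Proof.** Write $t=t(x)$ and $r=r(x)$. Let $m$ be the mass of $B=\{y:d(x,y)<r\}$, and let $\bar c$ be the average of $d(x,\cdot)^p$ over $B$. Since $M$ is finite, $B$ is a closed ball of some radius $\rho<r$. As $\rho^p/\sigma<t$, the definition of $t$ forces $\varepsilon m^{-s}+\bar c\ge t$.

Let $v=(1-d(x,\cdot)^p/r^p)_+$. Since $\sigma\le s$ and $\sigma\le1$,
$$
\Big(\int v\,\mathrm d\mu\Big)^s=m^s\Big(1-\frac{\bar c}{\sigma t}\Big)^s
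\le m^s\Big(1-\frac{\bar c}{\sigma t}\Big)^\sigma
\le m^s\Big(1-\frac{\bar c}{t}\Big)\le\frac\varepsilon t .
$$
Hölder's inequality and $v^{\alpha/s}\le v$ now give $(\int hv\,\mathrm d\mu)^\alpha\le(\varepsilon/t)\int h^\alpha\,\mathrm d\mu$. On the other hand, by convexity,
$$
\Big(\int hv\,\mathrm d\mu\Big)^\alpha\ge1-\alpha\int h(1-v)\,\mathrm d\mu\ge1-\frac{\alpha}{\sigma t}\int d(x,\cdot)^p\,h\,\mathrm d\mu .
$$
Combining the two bounds proves the claim. ∎

## 3 Construction of the Quantizer

In this section, we build a quantizer whose cost is covered by the local budgets. The result requires only one of the two marginal constraints.

**Theorem 3.1.** *Let $h\ge0$ be measurable on $M\times M$, with $\int h(x,y)\,\mathrm d\mu(y)=1$ for $\mu$-almost every $x$. For every $\lambda>0$, with $C$ as in (2),*
$$
\inf_q\Big\{\frac{D(q)}C+\lambda N(q)\Big\}\le\iint\big(d^p\,h+\lambda h^\alpha\big)\,\mathrm d\mu\,\mathrm d\mu .
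$$

We first work in the finite setting of Section 2.1, and we set
$$L=16p/\sigma,\qquad \gamma=(26p)^{-p}\sigma^{p-1}.$$
Call a point $z$ *stable* if $r(y)\ge r(z)-d(z,y)/L$ for all $y$. Every $x$ has a stable point $z$ such that

$$
d(x,z)\le L\,(r(x)-r(z)).
\tag{4}
$$

Indeed, let $z$ minimize $r(\cdot)+d(x,\cdot)/L$. Comparison with $x$ gives (4). Comparison with $y$, together with the triangle inequality, gives stability. This is the finite case of the variational principle of Ekeland (1974).

The next lemma finds, near each stable point, a set which pays for its own cell in full.

**Lemma 3.1.** *For every stable point $z$, there are a set $F\subseteq B(z,4r(z))$ and a center $c\in B(z,2r(z))$ such that $\varepsilon\mu(F)^{-s}\le t(z)$ and*
$$
\varepsilon\mu(F)^{1-s}+\gamma\int_F d(\cdot,c)^p\,\mathrm d\mu\le\int_F t\,\mathrm d\mu .
\tag{5}
$$

**Proof.** Write $r=r(z)$ and let $y$ minimize $t$ over $B(z,3r)$. Then $t(y)\le t(z)$ and $r(y)\le r$.

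If $d(z,y)\le2r$, then $A_y\subseteq B(z,3r)$, so $t\ge t(y)$ on $A_y$. By (3) and $\gamma\le1$, we may take $F=A_y$ and $c=y$.

If $d(z,y)>2r$, then $A_z$ and $A_y$ are disjoint. Take $F=A_z\cup A_y\subseteq B(z,4r)$ and $c=z$. Both balls have mass at least $(\varepsilon/t(z))^{1/s}$, so
$$
\varepsilon\mu(F)^{-s}\le2^{-s}t(z)\le(1-\sigma/2)\,t(z).
$$
For $x\in F$, stability gives
$$t(x)\ge(1-4/L)^p\,t(z)\ge(1-\sigma/4)\,t(z),$$
while $\gamma\,d(x,z)^p\le\gamma4^p\sigma t(z)\le\sigma t(z)/4$. Hence $\varepsilon\mu(F)^{-s}+\gamma\,d(x,z)^p\le t(x)$ on $F$. Integrating over $F$ gives (5). ∎

**Proof of Theorem 3.1.** We treat finite $M$ here. The appendix passes to general measures. We construct $q$ such that

$$
\varepsilon N(q)+\gamma D(q)\le\int t\,\mathrm d\mu .
\tag{6}
$$

Scan the stable points in nondecreasing order of $r$, and keep $z$ if $B(z,4r(z))$ is disjoint from the corresponding balls of the points already kept. Let $z_1,z_2,\dots$ be the points kept, with sets $F_i$ and centers $c_i$ from Lemma 3.1. The sets are disjoint and the centers are distinct. Put $q=c_i$ on $F_i$.

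Now let $x$ lie in none of the $F_i$, and let $z$ be a stable point satisfying (4). By the selection rule, there is an $i$ with $r(z_i)\le r(z)$ and $d(z,z_i)\le8r(z)$. Put $q(x)=c_i$. Then
$$
d(x,c_i)\le L\,(r(x)-r(z))+10\,r(z).
$$
Let $u=t(x)-(1-\sigma)t(z)$. Since $t(x)\ge t(z)$, we have
$$
(r(x)-r(z))^p\le r(x)^p-r(z)^p\le\sigma u,\qquad r(z)^p=\sigma t(z)\le u .
$$
Therefore $d(x,c_i)^p\le(L\sigma^{1/p}+10)^p\,u\le u/\gamma$. As $\varepsilon\mu(F_i)^{-s}\le t(z_i)\le t(z)$, it follows that

$$
(1-\sigma)\,\varepsilon\mu(F_i)^{-s}+\gamma\,d(x,c_i)^p\le t(x).
\tag{7}
$$

Let $m_i\ge\mu(F_i)$ be the mass of the completed cell. We have
$$
m_i^{1-s}\le\mu(F_i)^{1-s}+(1-\sigma)\,\mu(F_i)^{-s}\,(m_i-\mu(F_i)),
$$
by concavity if $s\le1$ and by monotonicity if $s\ge1$. Add (5) to the integral of (7) over the rest of the cell, and sum over $i$. This gives (6).

Finally, choose $\varepsilon=\alpha\lambda/\sigma$, apply Lemma 2.2 to each $h(x,\cdot)$, and multiply (6) by $\sigma/\alpha$. The result follows because $\gamma\sigma/\alpha=1/C$. ∎

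Theorem 3.1 gives (2), and also an explicit formula in terms of the masses of balls.

**Corollary 3.1.** *The inequalities (2) hold. Moreover, if $\tau(x)=\inf_{\rho>0}\{\rho^p+\lambda\,\mu(B(x,\rho))^{-s}\}$, then*
$$
2^{-\alpha}\int\tau\,\mathrm d\mu\ \le\ \mathrm{OT}_\lambda(\mu,\mu)+\lambda\ \le\ 2^pC\int\tau\,\mathrm d\mu .
$$

**Proof.** The lower bound in (2) is Theorem 3.1, and the upper bound is Lemma 2.1(ii) with $Y=X$.

Let $h$ be the density of a coupling of $\mu$ with itself, and let $g(x)=\int d(x,y)^p\,h(x,y)\,\mathrm d\mu(y)$. If $\rho^p>2g(x)$, then $h(x,\cdot)$ gives probability at least $1/2$ to $B(x,\rho)$. Hölder's inequality then yields $\int h(x,\cdot)^\alpha\,\mathrm d\mu\ge2^{-\alpha}\mu(B(x,\rho))^{-s}$. Thus $\tau(x)\le2g(x)+2^\alpha\lambda\int h(x,\cdot)^\alpha\,\mathrm d\mu$, which gives the first inequality.

For the second, apply Theorem 3.1 with $h(x,\cdot)$ the normalized indicator of a ball which nearly attains $\tau(x)$. Rational radii suffice, so the choice can be made measurably. We obtain $Q(1/C,\lambda)+\lambda\le\int\tau\,\mathrm d\mu$, and we conclude from $Q(2^p,\lambda)\le2^pC\,Q(1/C,\lambda)$. ∎

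## 4 Quantization under an Information Constraint

In this section, we replace the penalty by a constraint. This is possible because Theorem 3.1 has the same multiplier $\lambda$ on both sides, a property first exploited for $k$-median by Jain and Vazirani (2001). Here $X$ has law $\mu$ and $Y$ is an arbitrary random point of $M$.

**Theorem 4.1.** *Suppose that $\mathbb E\,d(X,Y)^p<\Delta$ and $J=J(X,Y)<\infty$. There are quantizers $q_1,q_2$ and $w\in[0,1]$ such that*
$$
(1-w)N(q_1)+wN(q_2)\le J,\qquad(1-w)D(q_1)+wD(q_2)\le2^pC\Delta .
$$

**Proof.** If $J=1$, then $X$ and $Y$ are independent and a constant quantizer suffices. Assume that $J>1$. Let $G$ be the sum of $\mathbb R_+^2$ and the convex hull of the points $(N(q),D(q))$. If $(J,2^pC\Delta)\notin G$, there are $u,v\ge0$, not both zero, such that
$$uN(q)+vD(q)\ge uJ+v\,2^pC\Delta\quad\text{for all }q.$$
Constant quantizers exclude $v=0$, and $\inf_qD(q)=0$ excludes $u=0$. If $u,v>0$, the inequality contradicts Theorem 3.1, applied with $\lambda=u/(vC)$ to the pair $(X,X')$ of Lemma 2.1(i).

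Hence some point of the convex hull satisfies both bounds. By Carathéodory's theorem it lies in a triangle whose vertices come from quantizers. Decreasing its second coordinate until it reaches an edge completes the proof. ∎

### 4.1 The Quadratic Regularizer

For $\alpha=2$ the mixture can be removed.

**Theorem 4.2.** *Let $\alpha=2$. There is a constant $K_p\le312p$, depending only on $p$, such that for every positive integer $k$,*
$$
J(X,Y)\le k\quad\Longrightarrow\quad e_k\le K_p\,\|d(X,Y)\|_p .
$$
*The smallest such constant is of order $p/\log(4p)$.*

**Proof.** We apply the two-solution rounding of Jain and Vazirani (2001) to Theorem 4.1. Let $U_1,U_2$ be the sets of centers of $q_1,q_2$, of sizes $k_1\le k_2$. If $k_2\le k$, take the better of the two. Otherwise $k_1\le k<k_2$ and $w\le(k-k_1)/(k_2-k_1)$.

Choose $U_2'\subseteq U_2$ of size $k_1$ which contains, for each point of $U_1$, a nearest point of $U_2$. Take $U_1$ with probability $1-w$ and $U_2'$ with probability $w$. Independently, add a uniformly random subset of $U_2\setminus U_2'$ of size $k-k_1$. The resulting set $U$ has at most $k$ points.

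Let $d_i=d(x,U_i)$. Given that $U_2'$ is taken, the point of $U_2$ nearest to $x$ is missing with probability at most $1-w$, and in any case $d(x,U_2')\le2d_1+d_2$. Therefore
$$
\mathbb E\,d(x,U)^p\le(1-w)d_1^p+wd_2^p+w(1-w)(2d_1+d_2)^p\le3^p\big((1-w)d_1^p+wd_2^p\big),
$$
where we used $(2d_1+d_2)^p\le3^{p-1}(2d_1^p+d_2^p)$. Integrating over $x$ and letting $\Delta$ decrease to $\mathbb E\,d(X,Y)^p$ gives $K_p\le6C^{1/p}\le312p$.

The appendix improves this to $O(p/\log(4p))$, and Section 6.2 gives the matching lower bound. ∎

Conversely, $J(X,q(X))\le k$ for any quantizer with $k$ cells. Hence, among all experiments with $\chi^2$-information at most $k-1$ about a parameter with prior $\mu$, the infimum of the Bayes risk lies between $(e_k/K_p)^p$ and $e_k^p$. This holds for every prior. By comparison, the basic bounds of Chen et al. (2016) use a smaller information measure, but depend on the prior only through the largest mass of a ball.

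### 4.2 The Entropic Regularizer

Let $H$ and $I$ denote Shannon entropy and mutual information in nats. For an arbitrary distortion, Li and El Gamal (2018) obtain entropy $I+\log(I+1)+O(1)$ with no loss in distortion. For a power of a metric, the logarithmic term can be traded for a constant factor in distortion.

**Theorem 4.3.** *Suppose that $\mathbb E\,d(X,Y)^p<\Delta$ and $I(X;Y)<\infty$. For every $\delta>0$, there is a mixture of two quantizers whose average entropy $H(q(X))$ is at most $I(X;Y)+\delta$, and whose average distortion is at most $4^p\Delta/(1-e^{-\delta})$.*

The proof is in the appendix. Section 6.1 shows that no constant works for $\delta=0$.

## 5 Transport between Different Marginals

In this section, we return to problem (1). The quantities $Q$ and $e_k$ still refer to $\mu$. Our first result makes no further assumption on the marginals.

**Theorem 5.1.** *For all $\mu,\nu$ and $\lambda>0$,*
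$$
\max\big\{\mathrm{OT}_0,\ Q(2^{-p}/C,\lambda)\big\}\le\mathrm{OT}_\lambda(\mu,\nu)\le3^{p-1}\mathrm{OT}_0+Q(2\cdot3^{p-1},\lambda).
$$
*Thus $\mathrm{OT}_\lambda$ equals $\mathrm{OT}_0+Q(1,\lambda)$ up to factors depending only on $p$ and $\alpha$.*

**Proof.** Clearly $\mathrm{OT}_\lambda\ge\mathrm{OT}_0$. Lemma 2.1(i) and (2) give
$$\mathrm{OT}_\lambda(\mu,\nu)\ge2^{-p}\,\mathrm{OT}_{2^p\lambda}(\mu,\mu)\ge Q(2^{-p}/C,\lambda).$$
For the upper bound, apply Lemma 2.1(ii) to an optimal unregularized coupling. The pair $(X',Y)$ has $J\le N(q)$, and its cost is at most $(\mathrm{OT}_0^{1/p}+2D(q)^{1/p})^p\le3^{p-1}(\mathrm{OT}_0+2D(q))$. ∎

For $p=1$, this theorem and (2) show that the supremum of the bias over all $\nu$ lies between $Q(1/C,\lambda)$ and $Q(2,\lambda)$.

A lower bound on the bias for a particular $\nu$ needs an assumption. For instance, if $p=2$ and the marginals lie in orthogonal subspaces, the product coupling is optimal and the bias is zero. We assume that there are a measurable map $T$ pushing $\nu$ to $\mu$, functions $\phi\in L^1(\mu)$ and $\psi\in L^1(\nu)$, and constants $0<a\le b$ such that

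$$
a\,d(x,Ty)^p\le d(x,y)^p-\phi(x)-\psi(y)\le b\,d(x,Ty)^p
\qquad(x\in\operatorname{supp}\mu,\ y\in\operatorname{supp}\nu).
\tag{8}
$$

**Theorem 5.2.** *Under (8), for every $\lambda>0$,*
$$
Q(a/C,\lambda)\le\mathrm{OT}_\lambda(\mu,\nu)-\mathrm{OT}_0(\mu,\nu)\le Q(2^pb,\lambda).
$$

**Proof.** By (8), the coupling $(TY,Y)$ is optimal and $\mathrm{OT}_0=\int\phi\,\mathrm d\mu+\int\psi\,\mathrm d\nu$. Hence every coupling satisfies

$$
a\,\mathbb E\,d(X,TY)^p\le\mathbb E\,d(X,Y)^p-\mathrm{OT}_0\le b\,\mathbb E\,d(X,TY)^p .
\tag{9}
$$

The pair $(X,TY)$ couples $\mu$ with itself, and $J(X,TY)\le J(X,Y)$. So the bias is at least $a\,\mathrm{OT}_{\lambda/a}(\mu,\mu)\ge Q(a/C,\lambda)$. For the upper bound, apply Lemma 2.1(ii) to $(TY,Y)$ and use (9). ∎

**Corollary 5.1.** *Let $M$ be a separable Hilbert space and $p=\alpha=2$. Let $\nu$ be the image of $\mu$ under $\nabla f$, where $f$ is $a$-strongly convex and $b$-smooth. Then, with $C$ an absolute constant,*
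$$
\min_{k\ge1}\Big\{\frac aC\,e_k^2+\lambda(k-1)\Big\}\le\mathrm{OT}_\lambda-\mathrm{OT}_0\le\min_{k\ge1}\big\{4b\,e_k^2+\lambda(k-1)\big\}.
$$
*For any $\zeta>0$, the bias is $O(\lambda^{2/(\zeta+2)})$ as $\lambda\to0$ if and only if $e_k=O(k^{-1/\zeta})$.*

**Proof.** Take $T=\nabla f^*$, $\phi=\|\cdot\|^2-2f$ and $\psi=\|\cdot\|^2-2f^*$. The middle term of (8) is then $2\big(f(x)-f(Ty)-\langle\nabla f(Ty),x-Ty\rangle\big)$, so (8) holds.

Let $\theta=2/(\zeta+2)$. If $e_k=O(k^{-1/\zeta})$, choose $k=\lceil\lambda^{\theta-1}\rceil$ in the upper bound. Conversely, suppose that the bias is at most $A\lambda^\theta$ for small $\lambda$. Given a large $n$, choose $\lambda$ with $A\lambda^{\theta-1}=n-1$. The minimizer in the lower bound then satisfies $k\le n$, so $e_n^2\le CA\lambda^\theta/a=O(n^{-2/\zeta})$. ∎

### 5.1 Low Rank Transport

Another way to regularize is to allow only mixtures of $k$ product measures (Forrow et al., 2019; Scetbon et al., 2021). This problem is not convex, and Schmidt et al. (2026) approximate it by a reduction to clustering. Let $\mathrm{LR}_k$ be its optimal cost. Let $\mathrm R_k$ be the optimal cost under the convex constraint $J\le k$, with $\alpha=2$. The two values agree up to a constant.

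**Corollary 5.2.** *For all marginals, $\mathrm R_k\le\mathrm{LR}_k\le(1+2K_p)^p\,\mathrm R_k$. Under (8), we also have*
$$\mathrm{LR}_k-\mathrm{OT}_0\le(2K_p)^p\,\frac ba\,(\mathrm R_k-\mathrm{OT}_0).$$

**Proof.** A mixture of $k$ products has $J\le k$, by the argument of Lemma 2.1(ii). That lemma also gives $\mathrm{LR}_k^{1/p}\le\mathrm{OT}_0^{1/p}+2e_k$, and Theorem 4.2 gives $e_k\le K_p\mathrm R_k^{1/p}$. Under (8), inequality (9) gives $\mathrm{LR}_k-\mathrm{OT}_0\le2^pb\,e_k^p$. Theorem 4.2 applied to $(X,TY)$ gives $a\,e_k^p\le K_p^p(\mathrm R_k-\mathrm{OT}_0)$. ∎

## 6 Examples

In this section, we show that the constants must depend on $\alpha$ and $p$, and we compute the bias of a singular distribution.

### 6.1 Two Points

Let $X$ be uniform on $M=\{0,1\}$, and let $Y$ be $X$ flipped with probability $u$. The cost is $u$, and $J=2^s((1-u)^\alpha+u^\alpha)$. A quantizer is either injective, with $N=2^s$, or constant, with $N=1$ and $D=1/2$. A mixture whose average $N$ is at most $J$ must give the constant quantizers weight at least
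$$\frac{1-(1-u)^\alpha-u^\alpha}{1-2^{-s}}.$$
Letting $u\to0$ and using $1-2^{-s}\le\sigma$, we find that the constant in Theorem 4.1 is at least $\alpha/(2\sigma)$. For $p=1$, this matches the upper bound $52\alpha/\sigma$ up to an absolute factor.

In the entropic case with $\delta=0$, the required weight is at least $u\log_2(1/u)$. The ratio of distortions is then unbounded as $u\to0$.

### 6.2 A Path

Let $\alpha=2$, $n=2\lceil p/\log(4p)\rceil$ and $u=1/(2n)$. On $\{0,\dots,n\}\subset\mathbb R$, give weight $1$ to the pair $(0,0)$, and weight $u^j$ to each of $(j-1,j)$ and $(j,j-1)$, for $1\le j\le n$. Normalize these weights to obtain the law of $(X,Y)$.

The total weight is at most $2$, and the point $j$ has marginal weight at least $u^j$. The normalization cancels in $J$, so $J\le1+2nu=2$. Also $|X-Y|\le1$.

Any two centers leave one of the points $0,n/2,n$ at distance at least $n/4$. Hence $e_2\ge(n/4)(u^n/2)^{1/p}$. Since $n\log(2n)\le6p$, this is at least $e^{-6}n/8$, which proves the lower bound in Theorem 4.2.

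### 6.3 A Cantor Measure

Let $p=2$. Let $\mu$ be the measure on the middle-thirds Cantor set which splits mass in proportions $\omega$ and $1-\omega$ at each level, where $0<\omega<1$. Let $\theta\in(0,1)$ be the unique solution of
$$
\omega^{1-s\theta}+(1-\omega)^{1-s\theta}=9^{1-\theta}.
$$
We claim that $\mathrm{OT}_\lambda(\mu,\mu)\asymp\lambda^\theta$ as $\lambda\to0$, with constants depending on $\omega$ and $\alpha$.

Write $m_v$ for the mass of a cylinder $v$ of level $|v|$. Partition the Cantor set into the maximal cylinders with $9^{-|v|}m_v^s\le\lambda$. For $\lambda<1$, each of them has $9^{-|v|}m_v^s\asymp\lambda$. If $x\in v$, the ball of radius $3^{-|v|}$ around $x$ contains $v$, and smaller balls meet no other cylinder of that level. Hence $\tau(x)\asymp9^{-|v|}$, and
$$
\int\tau\,\mathrm d\mu\asymp\sum_vm_v9^{-|v|}\asymp\lambda^\theta\sum_vm_v^{1-s\theta}\,9^{-|v|(1-\theta)}=\lambda^\theta .
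$$
The last sum equals one because, by the choice of $\theta$, its terms are the cylinder masses of another Bernoulli measure. Corollary 3.1 now proves the claim.

Write $\theta=2/(2+s\zeta)$, so that $\zeta$ is the effective dimension. Then $\zeta\log3$ is the Rényi entropy of $(\omega,1-\omega)$ of order $1-s\theta$. If $\omega\ne1/2$ and $\alpha\le2$, then $\zeta$ lies strictly between the Hausdorff dimension of $\mu$ and the covering dimension of its support. Neither of those dimensions gives the correct rate.

## 7 Conclusion

We showed that a coupling penalized by a power of its density gains only a constant factor in distortion over quantization, for every distribution and in every dimension. This determines the regularized transport cost for all marginals, and the bias under condition (8). It also shows that the $\chi^2$ constraint is a convex relaxation of the transport rank with a bounded gap.

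We have not optimized the numerical constants, and we do not characterize the bias for individual pairs which violate (8). For $p>1$, the growth of the best constant in Theorem 4.1 as $\alpha\to1$ also remains open. It lies between $(\alpha-1)^{-1}$ and $(\alpha-1)^{-p}$.

## A Appendix

This appendix completes the proofs of Theorems 3.1, 4.2 and 4.3.

**Proof of Theorem 3.1 for general measures.** We may assume that the right-hand side is finite. Let $(X,X')$ have density $h$ with respect to $\mu\otimes\mu$. Then $X$ has law $\mu$, and $X'$ has a finite $p$-th moment.

Let $\kappa$ map each point to the nearest of the first $n$ points of a dense sequence in $M$. Given $\eta>0$, dominated convergence shows that $\|d(X,\kappa X)\|_p\le\eta$ and $\|d(X',\kappa X')\|_p\le\eta$ for large $n$.

Let $\bar\mu$ be the law of $\kappa X$. The pair $(\kappa X,\kappa X')$ has a density $\bar h$ with respect to $\bar\mu\otimes\bar\mu$, obtained by averaging $h$ over products of cells. By Jensen's inequality, $\iint\bar h^\alpha\le\iint h^\alpha$. The finite case gives a quantizer $\bar q$ on the support of $\bar\mu$ with
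$$
D(\bar q)/C+\lambda N(\bar q)\le\big(\|d(X,X')\|_p+2\eta\big)^p+\lambda\iint h^\alpha\,\mathrm d\mu\,\mathrm d\mu .
$$
The quantizer $q=\bar q\circ\kappa$, extended arbitrarily on null cells, has $N(q)=N(\bar q)$ and $D(q)^{1/p}\le D(\bar q)^{1/p}+\eta$. Since $D(\bar q)$ stays bounded, letting $\eta\to0$ proves the theorem. ∎

**Proof of the sharp upper bound in Theorem 4.2.** Here $s=\sigma=1$ and $r^p=t$. Let
$$
S=3+\sum_{\ell\ge1}\min\{1,(4/\ell)^{\ell/p}\}.
$$
For $\ell\ge8\sqrt p$, the summand is at most $(2\sqrt p)^{-\ell/p}$. Hence $S\le3+8\sqrt p+2p/\log(4p)=O(p/\log(4p))$. It suffices to prove (6) with $\gamma=(12S)^{-p}$. The remaining arguments are unchanged, and give $C=2(12S)^p$ and $K_p\le144S$.

Fix $x$. Let $z_0=x$, and let $z_{j+1}$ minimize $t$ over $B(z_j,2r(z_j))$. Write $t_j=t(z_j)$, $r_j=r(z_j)$ and $\theta_j=t_{j+1}/t_j\le1$. Call $j$ *slow* if $\theta_j\ge2^{-p}$. Let $n$ be the first index such that either $\theta_n=1$, or the sum of $\theta_j$ over the slow $j\le n$ is at least $4$. It exists because $M$ is finite.

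Let $i\le j\le n$, and suppose that $[i,j)$ contains $\ell$ slow indices and $\ell'$ others. The slow ratios sum to less than $4$, so the arithmetic–geometric mean inequality gives
$$r_j\le2^{-\ell'}\min\{1,(4/\ell)^{\ell/p}\}\,r_i,$$
where the minimum is read as $1$ if $\ell=0$. Distinct slow $j$ have distinct $\ell$, and distinct other $j$ have distinct $\ell'$. Therefore $\sum_{j=i}^nr_j\le Sr_i$. It follows that, for $j\le n$,
$$
A_{z_j}\subseteq B(x,2Sr(x))\cap B(z_n,3Sr_j).
$$

We now find a set $F$ satisfying (5) with $c=z_n$. If $\theta_n=1$, then $t\ge t_n$ on $A_{z_n}$, and $F=A_{z_n}$ works by (3).

Otherwise, the slow indices $j\le n$ of one parity satisfy $\sum\theta_j\ge2$. Let $F$ be the union of their balls $A_{z_j}$. These balls are disjoint: if $j+2\le j'\le n$, then $t_{j'}<t_{j+1}$, so $d(z_j,z_{j'})>2r_j\ge r_j+r_{j'}$. We have $t\ge t_{j+1}$ on $A_{z_j}$ and $\mu(A_{z_j})\ge\varepsilon/t_j$, so $\int_Ft\,\mathrm d\mu\ge2\varepsilon$. On each of these balls, moreover,
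$$\gamma\,d(\cdot,z_n)^p\le\gamma(3S)^pt_j\le\gamma(6S)^p\,t\le t/2 .$$
The last two bounds give (5).

Finally, scan all points in nondecreasing order of $r$, keeping $x$ if $B(x,2Sr(x))$ is disjoint from the balls already kept. Assign the set $F$ of each kept point to its center. Every remaining point $x$ is within distance $6Sr(x)$ of a center $c$, so that $\gamma\,d(x,c)^p\le t(x)$. Assigning it to $c$ does not change $N$, and (6) follows. ∎

**Proof of Theorem 4.3.** Masses of balls were related to the Shannon rate–distortion function, at the level of dimensions, by Kawabata and Dembo (1994). We need a finite-scale comparison. Let $M$ be finite with all masses positive, let $\lambda>0$, and put $\eta=1-e^{-\delta}$. For this proof, define
$$
t(x)=\min_{\rho\ge0}\big\{\eta\rho^p-\lambda\log\mu(B(x,\rho))\big\},
$$
attained by a ball of radius $\rho_x$ and mass $m_x$. Then $\mu\{d(x,\cdot)^p\le u\}\le e^{(\eta u-t(x))/\lambda}$ for all $u\ge0$, so
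$$
\int e^{-d(x,\cdot)^p/\lambda}\,\mathrm d\mu=\frac1\lambda\int_0^\infty\mu\{d(x,\cdot)^p\le u\}\,e^{-u/\lambda}\,\mathrm du\le e^{\delta-t(x)/\lambda}.
$$
By the Gibbs variational principle, every probability density $h$ satisfies
$$t(x)\le\lambda\delta+\int\big(d(x,\cdot)^p\,h+\lambda h\log h\big)\,\mathrm d\mu .$$

Scan the points in nondecreasing order of $\eta\rho_x^p/2-\lambda\log m_x$, keeping $x$ if $B(x,\rho_x)$ is disjoint from the balls already kept. For each $x$, let $z=q(x)$ be a point kept no later than $x$ whose ball meets that of $x$. Then
$$
\eta2^{-p}d(x,z)^p-\lambda\log m_z\le\frac\eta2\rho_x^p+\frac\eta2\rho_z^p-\lambda\log m_z\le t(x).
$$
The masses of the kept balls sum to at most one, so $H(q(X))\le-\mathbb E\log m_{q(X)}$. Hence, for every coupling $(X,X')$ of $\mu$ with itself,
$$
\inf_q\big\{\eta2^{-p}D(q)+\lambda H(q(X))\big\}\le\mathbb E\,d(X,X')^p+\lambda\big(I(X;X')+\delta\big).
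$$
The discretization above extends this inequality to general $\mu$, since $h\log h$ is convex. Lemma 2.1(i) also holds with $I$ in place of $J$. We conclude by the separation argument of Theorem 4.1, with $H$ in place of $N$ and $I(X;Y)+\delta>0$ in place of $J$. ∎
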